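# Between Pipe and Hose: Sharp Limits of Tractability for Uniform Caps

Claude

*Autonomous unpublished manuscript*

**Abstract**

The capped hose model of robust network design bounds both the total traffic at each terminal and the traffic between each pair of terminals. It is tractable when either family of bounds is redundant, and Bosman and Olver have sought further tractable cases. We determine how far tractability extends in the most symmetric version of the model, with $k$ terminals, unit marginals and the same cap $d$ on every pair.

Shortest paths are optimal for $d\le 1/(k-1)$, and the proof of the VPN theorem shows that a single hub is optimal for $d\ge 2/k$. We prove that the problem is NP-hard everywhere in between. For $d=\lambda/k$ with fixed rational $1<\lambda<2$, the Exponential Time Hypothesis even implies that some constant-factor approximation needs time $n^{\tilde\Omega(\log n)}$ on $n$-node networks. This is nearly tight: for uniform caps and every fixed $\varepsilon>0$, we give a $(1+\varepsilon)$-approximation in time $n^{O(\log n)}$. Finally, the better of shortest-path routing and the best tree embedding has worst-case ratio exactly $(1+\sqrt2)/2$ in this model.

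**Keywords and phrases** robust network design, VPN problem, capped hose model

## 1 Introduction

In *robust network design*, capacity has to be reserved before the traffic is known. We are given a graph $G=(V,E)$ with a cost per unit of capacity on each edge, a set $W\subseteq V$ of $k$ terminals, and a universe of possible demand matrices. A solution fixes one path for each pair of terminals. It pays for enough capacity to carry any matrix of the universe along these paths.

Two universes are well understood. The *pipe model* bounds the demand of each pair $\{i,j\}$ by a number $d_{ij}$, and shortest paths are then optimal. The *hose model* [5, 7] bounds the total demand at each terminal $i$ by a marginal $b_i$. Here the VPN theorem of Goyal, Olver and Shepherd [9] says that it is optimal to send all traffic through one hub. Fréchette, Shepherd, Thottan and Winzer [8] imposed both kinds of bound, obtaining the *capped hose model*. They asked which instances favour shortest paths and which favour hubs, and proposed embedding a tree of hubs for those in between.

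Bosman and Olver [3] set out to enlarge the class of exactly solvable instances. With unit marginals and caps in $\{0,\infty\}$, they gave polynomial algorithms when the communicating pairs form a cycle or a tree of bounded degree. On the negative side, the model contains Steiner tree [8] and the balanced asymmetric VPN problem, which is NP-hard [17]. Both of these facts rely on forbidding some pairs to communicate. The polylogarithmic hardness of Olver and Shepherd [16] concerns more general universes.

This leaves open the most direct interpolation between the two tractable models: take $b_i=1$ for every terminal and $d_{ij}=d$ for every pair. We call this the *uniformly capped VPN problem*. It is the pipe model for $d\le 1/(k-1)$ and the hose model for $d\ge1$. All terminals are interchangeable and the universe has a single parameter, so one might hope for an exact algorithm throughout. Our main result locates exactly where this hope fails.

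▶ **Theorem 1.** *The uniformly capped VPN problem is polynomially solvable if $d\le 1/(k-1)$ or $d\ge 2/k$. Conversely, let $d(k)$ be rational, computable in time polynomial in $k$, and such that*
$$\frac1{k-1}<d(k)<\frac2k$$
*for all large $k$. Then the problem with cap $d(k)$ is NP-hard, and W[1]-hard with parameter $k$, even with unit edge costs.*

The tractable half needs only an observation about the proofs in [9, 10]. The new content is that neither endpoint can be moved at all. In the interior of the range we also exclude a polynomial-time approximation scheme, assuming the Exponential Time Hypothesis (ETH). Write $n=|V|$.

▶ **Theorem 2.** *Assume ETH. There is a constant $C$ such that for every rational $\lambda\in(1,2)$ there is an $\varepsilon>0$ for which the problem with cap $\lambda/k$ and unit edge costs has no $(1+\varepsilon)$-approximation running in time $n^{\log n/(\log\log n)^C}$.*

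It is natural to ask for APX-hardness instead. The next theorem rules this out unless NP has quasi-polynomial algorithms. It also shows that the exponent in Theorem 2 is right up to powers of $\log\log n$.

▶ **Theorem 3.** *For every fixed $\varepsilon>0$, the uniformly capped VPN problem has a $(1+\varepsilon)$-approximation whose running time is $n^{O_\varepsilon(\log n)}$ times a polynomial in the input size.*

This takes the most work. In the dual viewpoint of [3], each terminal buys its own capacity vector, and this vector may be fractional and scattered across the network. We show that, at a small loss, each terminal need only buy capacity on a constant number of shortest paths.

Lastly, we determine the loss of the routing schemes considered in [8]. Put
$$d_0=\frac1{k-1},\qquad d_1=\frac2k,\qquad d_\theta=(1-\theta)d_0+\theta d_1 .$$

▶ **Theorem 4.** *Fix $\theta\in(0,1)$. With cap $d_\theta$, the cheaper of shortest-path routing and hub routing costs at most $\frac{1+\theta}{1+\theta^2}$ times the optimum. This is tight as $k\to\infty$, even if hub routing is replaced by the best tree embedding and shortest paths between terminals are unique.*

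The ratio is largest at $\theta=\sqrt2-1$, where it equals $(1+\sqrt2)/2$.

## 2 Problem definition and preliminaries

An instance consists of a connected graph $G$, costs $c:E\to\mathbb R_+$, a set $W$ of $k\ge3$ terminals and a cap $d>0$. Inputs to algorithms are rational. We write $ij$ for an unordered pair of distinct terminals, and $\mathrm{sp}$ for shortest-path distance. The universe is
$$\mathcal H_d=\Big\{D\in[0,d]^{\binom W2}:\ \sum_j D_{ij}\le1\ \text{ for all } i\Big\}.$$
For a set $F$ of pairs, let $u_d(F)=\max_{D\in\mathcal H_d}\sum_{ij\in F}D_{ij}$. This function is monotone and subadditive. A *template* $\mathcal P$ specifies an $i$-$j$-path $P_{ij}$ for each pair. With $F_e=\{ij:e\in P_{ij}\}$, its cost is
$$\mathrm{cost}_d(\mathcal P)=\sum_e c(e)\,u_d(F_e).$$
The minimum cost is denoted by $\mathrm{OPT}$. By monotonicity, we may take all paths to be simple.

Two quantities will recur:
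$$S=d_0\sum_{ij}\mathrm{sp}(i,j),\qquad M=\min_{h\in V}\sum_{i\in W}\mathrm{sp}(i,h).$$
*Hub routing* sends all traffic through a minimizing $h$, and costs at most $M$ for every cap. Averaging over $h\in W$ gives $M\le2S$.

We use the VPN theorem in its pyramidal form, which was conjectured in [10].

▶ **Theorem 5** (Goyal, Olver and Shepherd [9])**.** *Fix a terminal $i$ and a simple path from $i$ to each other terminal. If $l_i(e)$ of these paths use the edge $e$, then $\sum_e c(e)\min\{l_i(e),k-l_i(e)\}\ge M$.*

The matrices $D^e$ in the next proof are due to Grandoni, Kaibel, Oriolo and Skutella [10], who extended an argument of Gupta et al. [11]. What matters for us is that their entries never exceed $2/k$.

▶ **Lemma 6** (Interpolation)**.** *For every $\theta\in[0,1]$ and every template $\mathcal P$,*
$$\mathrm{cost}_{d_\theta}(\mathcal P)\ \ge\ (1-\theta)\,d_0\sum_{ij}c(P_{ij})+\theta M .$$

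**Proof.** Fix $e$, and let $l_i$ be the number of pairs of $F_e$ that contain $i$. If $l_i>0$, put $w_i=\min\{l_i,k-l_i\}/l_i\le1$. Let $D^e_{ij}=(w_i+w_j)/k$ for $ij\in F_e$, and $D^e_{ij}=0$ otherwise. Each entry is at most $d_1$, and row $i$ sums to at most $((k-l_i)+l_i)/k=1$.

The matrix with all entries $d_0$ has row sums $1$. Combining it with $D^e$, with weights $1-\theta$ and $\theta$, therefore gives a member of $\mathcal H_{d_\theta}$. Hence
$$u_{d_\theta}(F_e)\ge(1-\theta)d_0|F_e|+\frac\theta k\sum_i\min\{l_i,k-l_i\}.$$
Multiply by $c(e)$, sum over $e$, and apply Theorem 5 to each terminal. ◀

The first sentence of Theorem 1 follows. If $d\le d_0$, every template costs $d\sum_{ij}c(P_{ij})$, so shortest paths are optimal. If $d\ge d_1$, Lemma 6 with $\theta=1$ shows that every template costs at least $M$, so hub routing is optimal.

## 3 The lower bounds

### 3.1 Overview

For $0<\theta<1$, Lemma 6 gives $\mathrm{OPT}\ge(1-\theta)S+\theta M$, and only a template of shortest paths can attain this value. Since $d_\theta>d_0$, a terminal also saves capacity by starting all its paths on the same edge. We build a network in which meeting both requirements amounts to solving a constraint satisfaction problem. The same network works for every $\theta$.

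### 3.2 From labelings to networks

▶ **Definition 7.** A *labeling instance* consists of disjoint nonempty sets $A_1,\dots,A_k$ and a nonempty relation $R_{ij}\subseteq A_i\times A_j$ for each pair. A labeling picks $a_i\in A_i$ for each $i$, and *violates* $ij$ if $(a_i,a_j)\notin R_{ij}$.

The *associated network* has terminals $1,\dots,k$ and one further node for each label. It has an *access edge* $\{i,a\}$ for each $a\in A_i$, and a *middle edge* $\{a,b\}$ for each $(a,b)\in R_{ij}$. All edges have cost $1$.

▶ **Lemma 8.** *Let $0<\theta<1$, $d=d_\theta$ and $B=k+d\binom k2$. Let $v$ be the least number of pairs violated by a labeling. Then the associated network satisfies*
$$\mathrm{OPT}\ge B+\frac{\theta(1-\theta)}{14k}\,v,$$
*and $\mathrm{OPT}=B$ if $v=0$.*

**Proof.** If a labeling violates no pair, route $ij$ along $(i,a_i,a_j,j)$. This uses $k$ access edges with capacity $1$ and $\binom k2$ middle edges with capacity $d$, so it costs $B$.

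For the lower bound, note that any two terminals are at distance $3$, so $S=3k/2$. The total distance to the terminals is at least $2k-1$ from a label node, and is $3(k-1)$ from a terminal. Thus $M\ge2k-1$. Also,
$$B=(1-\theta)\tfrac{3k}2+\theta(2k-1).$$

Take a template of cost $B+x$, and let $\mu$ be the number of its paths with at least four edges. Lemma 6 gives $x\ge(1-\theta)d_0\mu$. Replace each of these paths by one with three edges. Each replacement adds at most $3d\le6d_0$ to the cost, so the new template costs at most $B+7x/(1-\theta)$.

Every path now has the form $(i,a,b,j)$ with $a\in A_i$ and $b\in A_j$. No middle edge is shared, so the middle edges cost exactly $d\binom k2$. If $l_a$ paths use the access edge $\{i,a\}$, its capacity is $\min\{1,dl_a\}$.

Let $a_i$ be a most used label in $A_i$, and put $t_i=k-1-l_{a_i}$. Every other label in $A_i$ has $l_a\le(k-1)/2$, and so $dl_a<1$. The access edges at $i$ therefore cost
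$$\min\{1,dl_{a_i}\}+dt_i=1+\min\{dt_i,\ (d-d_0)(k-1)\}\ \ge\ 1+(d-d_0)t_i .$$
If the labeling $(a_i)$ violates $ij$, then the path of $ij$ is counted in $t_i$ or in $t_j$. So $\sum_it_i\ge v$. Since $d-d_0=\theta\frac{k-2}{k(k-1)}\ge\frac{\theta}{2k}$, we conclude that $7x/(1-\theta)\ge\theta v/(2k)$. ◀

**Proof of Theorem 1.** It remains to prove hardness. Consider an instance of $k$-Clique, where we may assume that $k$ is large and the graph has an edge. Let each $A_i$ be a copy of its vertex set, and let $R_{ij}$ consist of the adjacent pairs. Then $v=0$ exactly when there is a $k$-clique. We have $d(k)=d_\theta$ for some $\theta\in(0,1)$, so by Lemma 8 this happens exactly when $\mathrm{OPT}\le B$. The reduction is polynomial and preserves $k$. ◀

### 3.3 A constant gap

By the sparsification lemma [12], ETH implies that 3SAT with $m$ clauses cannot be decided in time $2^{o(m)}$. We use the quasilinear PCP theorem in its bounded-degree form.

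▶ **Theorem 9** (Dinur [4])**.** *There are constants $\Delta,\gamma>0$, a finite alphabet $\Sigma$ and a polynomial-time reduction with the following properties. It maps a 3SAT formula with $m$ clauses to a simple graph with $N\le m(\log m)^{O(1)}$ vertices and maximum degree at most $\Delta$, with a binary constraint over $\Sigma$ on each edge. If the formula is satisfiable, then so are the constraints. Otherwise, every assignment violates at least $\gamma N$ of them.*

We group the variables into blocks of size about $\sqrt N$, following the birthday repetition idea of Aaronson, Impagliazzo and Moshkovitz [1]. A harmonious colouring does this deterministically. The following bound is of the type proved by Lee and Mitchem [14].

▶ **Lemma 10.** *Let $s=\lceil\sqrt N\rceil$ and $k=(2\Delta^2+2)s$. An $N$-vertex graph of maximum degree at most $\Delta$ can be partitioned in polynomial time into $k$ independent sets of size at most $s$, with at most one edge between any two sets. Empty sets are allowed.*

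**Proof.** Colour the vertices one at a time. For the next vertex, avoid:

- the at most $s$ colours already used $s$ times;
- the at most $\Delta^2$ colours used within distance two;
- the at most $\Delta^2s$ colours already joined by an edge to the colour of one of its neighbours.

Some colour remains. Its coloured neighbours have distinct colours by the second rule, so no pair of colours is repeated on an edge. ◀

**Proof of Theorem 2.** Apply Theorem 9 and Lemma 10 to a formula. We may assume that $N$ is large, and that each constraint is satisfiable on its own. Let $A_i$ be the set of assignments to the $i$th class. Let $R_{ij}$ contain the pairs that satisfy the constraint between classes $i$ and $j$, or all pairs if there is no such constraint. Then $v=0$ if the formula is satisfiable, and $v\ge\gamma N=\Omega(k^2)$ otherwise.

The cap $\lambda/k$ equals $d_\theta$ for $\theta=(\lambda(k-1)-k)/(k-2)$, which tends to $\lambda-1$. Since $B\le2k$, Lemma 8 separates the two cases by a factor $1+\Omega((\lambda-1)(2-\lambda))$.

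The network has $n=2^{O(\sqrt N)}$ nodes. So for small enough $\varepsilon$, an algorithm as in the theorem would decide the formula in time $2^{O(N/(\log N)^C)}\,\mathrm{poly}(m)$. This is $2^{o(m)}$ when $C$ is large enough. ◀

## 4 The matching algorithm

### 4.1 Overview

By Theorem 1 we need only consider $d_0<d<d_1$. Until the final proof of this section, we use only that $dk\le2$.

We pass to the metric completion of $G$, and write $c(x,x')$ for the distance between two nodes. By subadditivity of $u_d$, a template in the completion can be mapped back to $G$ at no extra cost, so the optimum is unchanged. All constants hidden by $O(\cdot)$ in this section are absolute.

As in [3], we dualize the capacity requirement. Writing $z^+=\max\{z,0\}$, linear programming duality gives
$$u_d(F)=\min_{y\in\mathbb R_+^W}\ \sum_iy_i+d\sum_{ij\in F}(1-y_i-y_j)^+ .$$
The minimum is attained at a point of $[0,1]^W$ determined by equations of the forms $y_i=0$, $y_i=1$ and $y_i+y_j=1$. Such a point is *half-integral*, meaning that its entries lie in $\{0,\frac12,1\}$.

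So let each terminal $i$ buy a vector $y_i\in\mathbb R_+^E$, at cost $c(y_i)=\sum_ec(e)y_i(e)$. The *rent* of an edge $e$ for the pair $ij$ is $c(e)(1-y_i(e)-y_j(e))^+$. Let $\mathrm{rent}_{ij}$ be the least total rent of an $i$-$j$-path, and put
$$\Phi(\boldsymbol y)=\sum_ic(y_i)+d\sum_{ij}\mathrm{rent}_{ij}.$$
Then $\mathrm{OPT}=\min\Phi$, and there is a half-integral minimizer. For any $\boldsymbol y$, the paths of least rent form a template of cost at most $\Phi(\boldsymbol y)$.

▶ **Theorem 11** (Sparse solution)**.** *For every $\varepsilon\in(0,\frac12]$ there is a $K=K(\varepsilon)$ with the following property. If $dk\le2$ and all distances between terminals are at most $1$, then there is a half-integral $\boldsymbol y$ with $\Phi(\boldsymbol y)\le\mathrm{OPT}+O(\varepsilon k)$ in which each $y_i$ has cost at most $4$ and at most $K$ nonzero entries.*

To prove this, we put a small surcharge on short edges and take an optimum for the new costs. Near an almost straight path, purchases on short edges can be moved onto a few edges along that path, which saves the surcharge. Optimality therefore limits these purchases. Every routing path is almost straight at some scale, so its short edges can be rented instead.

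We make this exchange twice, first for all terminals together and then for one terminal at a finer scale. The surcharge accordingly has two levels. Set
$$J=\lceil\varepsilon^{-3}\rceil,\qquad m=2J^J,\qquad r_1=m^{-J}/J,\qquad r_2=r_1^2/3,$$
$$\hat c(e)=c(e)+\varepsilon\min\{c(e),r_1\}+\varepsilon\min\{c(e),r_2\}.$$
Then $c\le\hat c\le(1+2\varepsilon)c\le2c$.

Let $\hat\Phi$ be the objective for the costs $\hat c$. Fix a half-integral minimizer $\boldsymbol y$ of $\hat\Phi$, and simple paths $P_{ij}$ of least rent. Call $p_i(e)=\hat c(e)y_i(e)$ the *payment* of $i$ on $e$. In Sections 4.2 and 4.3, rents and payments refer to $\hat c$, while lengths and distances refer to $c$.

### 4.2 Local exchanges

For $U\subseteq V$, let $E[U]$ be the set of edges with both ends in $U$, and $I(U)$ the set of edges with at least one end in $U$.

▶ **Lemma 12.** *For all $i$ and $j$, we have $p_i(E)\le4$ and $c(P_{ij})\le10$. If $U$ has diameter at most $\delta$, then*
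$$p_i(E[U])\le12\delta\qquad\text{and}\qquad\sum_{e\in P_{ij}\cap I(U)}\min\{\hat c(e),2\delta\}\le30\delta .$$

**Proof.** Whatever is bought, each pair has rent at most $2$, by using the direct edge. Withdrawing all payments of $i$ thus raises the rent term of $\hat\Phi$ by at most $2dk\le4$. By optimality $p_i(E)\le4$, and hence $c(P_{ij})\le4+4+2$.

Next, lower $p_i(e)$ by $\min\{p_i(e),2\delta\}$ on every $e\in I(U)$. If $P_{ij}$ meets $U$, replace the part between its first and last node in $U$ by a direct edge, which has rent at most $2\delta$. At most two other edges of the path lie in $I(U)$, and the rent of each rises by at most $2\delta$. Optimality gives
$$\sum_{e\in I(U)}\min\{p_i(e),2\delta\}\le6\delta\,dk\le12\delta .$$
On $E[U]$ we have $p_i(e)\le\hat c(e)\le2\delta$, so the first bound follows.

For the second, the part of $P_{ij}$ between its first and last node in $U$ has rent at most $2\delta$, since $P_{ij}$ has least rent. On each of its edges, $\min\{\hat c,2\delta\}$ is at most the rent plus $\min\{p_i,2\delta\}+\min\{p_j,2\delta\}$. This part therefore contributes at most $26\delta$. The two other edges contribute at most $4\delta$. ◀

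▶ **Definition 13.** For $\ell>0$, an *$\ell$-guide* is a simple path $Q=(v_0,\dots,v_s)$ with $0\le s<2m$ and $c(Q)\le\ell$. Its *excess* is $\xi(Q)=c(Q)-c(v_0,v_s)$.

For $0\le t\le J$, let $U_t$ be the set of nodes within distance $\rho_t=\ell J^{t-J}$ of a node of $Q$. Put $\mathrm{in}(Q)=E[U_0]$ and $\mathrm{out}(Q)=E[U_J]$.

Note that $\rho_0=2\ell/m$ and $\rho_J=\ell$, and that $U_J$ has diameter at most $3\ell$.

▶ **Lemma 14** (Straightening)**.** *Let $Q$ be an $\ell$-guide. Let $\beta\in[1,2]$ and $r\ge0$ satisfy $\beta c\le\hat c\le\beta c+r$ on $\mathrm{out}(Q)$, and put $g_i(e)=y_i(e)(\hat c(e)-\beta c(e))$. Then for every nonempty $A\subseteq W$,*
$$\frac1{|A|}\sum_{i\in A}g_i(\mathrm{in}(Q))\ \le\ O\big(\ell/J+\xi(Q)+mr\big)+d\sum_{j\notin A}p_j(\mathrm{out}(Q)).$$

**Proof.** Lemma 12 gives $p_i(\mathrm{out}(Q))\le36\ell$. So there is a $t<J$ such that, with $U=U_t$, $U'=U_{t+1}$ and $\rho=\rho_t$,
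$$\sum_{i\in A}p_i(E[U']\setminus E[U])\le36\ell|A|/J.\tag{1}$$

*Projecting to a line.* Let $\phi(x)=c(v_0,x)$. The *span* of an edge $e=\{x,x'\}$ is the interval between $\phi(x)$ and $\phi(x')$. Its length is at most $c(e)$. For $i\in A$ and $z\in\mathbb R$, let $f_i(z)$ be the sum of $y_i(e)$ over the edges $e\in E[U']$ whose span contains $z$. For $j\notin A$, let $f_j=0$. Then
$$\int f_i\le\sum_{e\in E[U']}c(e)y_i(e).$$

Let $Z$ be the set of reals outside $\phi(V)$ that lie in the span of exactly one edge of $Q$. For $e\in Q$, let $Z_e$ be the part of $Z$ in the span of $e$. The spans of the edges of $Q$ have total length at most $c(Q)$, and their union has length at least $c(Q)-\xi(Q)$. Almost every point of the union outside $Z$ is covered at least twice. So the measure of $Z$ satisfies $|Z|\ge c(Q)-2\xi(Q)$.

*New payments.* Each $i\in A$ withdraws its payments on $E[U]$, and then pays
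$$\hat c(e)-\beta|Z_e|+\beta\int_{Z_e}f_i$$
on each edge $e$ of $Q$. Here $\hat c(e)-\beta|Z_e|\ge0$, and these differences sum to at most $4\xi(Q)+2mr$. Since $g_i\ge0$ on $\mathrm{out}(Q)$, the total payment of $i$ changes by at most
$$4\xi(Q)+2mr+p_i(E[U']\setminus E[U])-g_i(\mathrm{in}(Q)).\tag{2}$$

*New paths.* Pairs disjoint from $A$ are unaffected. Consider a pair $ij$ with $i\in A$, and let $\psi=(1-f_i-f_j)^+$. Its new rent on an edge $e$ of $Q$ is at most $\beta\int_{Z_e}\psi$.

Take each maximal subpath of $P_{ij}$ that lies in $U'$ and meets $U$, and trim it to run between its first and last node in $U$. Call the results *segments*. They contain all edges of $P_{ij}\cap E[U]$, so the rent of the rest of the path does not rise.

Let a segment run from $x$ to $x'$, and let $v_a$ and $v_b$ be nodes of $Q$ within distance $\rho$ of $x$ and $x'$ respectively. Replace the segment by the walk that goes from $x$ to $v_a$, along $Q$ to $v_b$, and then to $x'$. The two connecting edges have total rent at most $4\rho$.

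If $z\in Z_e$ for an edge $e$ of $Q$ between $v_a$ and $v_b$, then this part of $Q$ crosses the level $z$ exactly once. So $z$ lies between $\phi(v_a)$ and $\phi(v_b)$. Apart from a set of measure at most $2\rho$, that interval is covered by the spans of the edges of the segment. For each edge $e$ of the segment, the definition of $f_i$ and $f_j$ gives
$$\beta\int_{\mathrm{span}(e)}\psi\ \le\ \hat c(e)(1-y_i(e)-y_j(e))^++\mathbf 1_{j\notin A}\,p_j(e).$$
The sets $Z_e$ are disjoint and $\beta\psi\le2$. Hence the replacement raises the rent by at most $8\rho$, plus the payments of $j$ on the segment if $j\notin A$.

It remains to bound the number $\kappa$ of segments. After each segment but the last, $P_{ij}$ travels from $U$ to a first node outside $U'$. These stretches are edge-disjoint, lie in $I(U_J)$, and have length at least $(J-1)\rho$. Since $(J-1)\rho\le\ell$, Lemma 12 with $\delta=3\ell$ gives $(\kappa-1)(J-1)\rho\le90\ell$. Together with $\rho\le\ell/J$, this yields $\kappa\rho=O(\ell/J)$.

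At most $|A|k$ pairs meet $A$, and $dk\le2$. So the rent term of $\hat\Phi$ rises by at most
$$|A|\cdot O(\ell/J)+|A|\,d\sum_{j\notin A}p_j(\mathrm{out}(Q)).$$
By optimality, the total change in $\hat\Phi$ is nonnegative. Summing (2) over $A$ and using (1) proves the lemma. ◀

### 4.3 Structure theorem

The choice of scale in the next lemma is a standard coarse differentiation argument [6, 13].

▶ **Lemma 15.** *Let $P$ be one of the paths $P_{ij}$, and let $0<L\le1$. There are an $\ell\in[Lm^{1-J},L]$ and a family of at most $11/\ell$ $\ell$-guides, all with their nodes on $P$, such that:*

1. *the total excess of the guides is at most $10/J$;*
2. *every node of $P$ is within distance $\ell/m$ of a node of some guide;*
3. *every edge lies in $\mathrm{out}(Q)$ for $O(1)$ of the guides $Q$.*

**Proof.** The *position* of a node of $P$ is the length of the part of $P$ before it. For $q=0,\dots,J$, divide $[0,\infty)$ into half-open intervals of length $Lm^{-q}$. The nodes with positions in one interval form a *$q$-block*. Let $P_q$ be the path through the first and last nodes of all nonempty $q$-blocks, in order.

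Each $P_{q+1}$ refines $P_q$, so $c(P_0)\le\dots\le c(P_J)\le10$. Choose $q<J$ with $c(P_{q+1})-c(P_q)\le10/J$, and put $\ell=Lm^{-q}$. The guides are the parts of $P_{q+1}$ inside the nonempty $q$-blocks. There are at most $10/\ell+1$ of them, and each has at most $2m$ nodes and length at most $\ell$. Their excesses sum to $c(P_{q+1})-c(P_q)$. Every node of $P$ is within $\ell/m$ of the first node of its $(q+1)$-block. This proves Properties 1 and 2.

Suppose that a node $x$ is within distance $\ell$ of $\kappa$ guides. Pick a node within distance $\ell$ of $x$ from each, and keep every second one in the order of $P$. The nodes kept are more than $\ell$ apart along $P$. From each but the last, follow $P$ until length at least $\ell$ has been traversed. These stretches are edge-disjoint, and each of their edges has an end within distance $2\ell$ of $x$. Lemma 12 with $\delta=4\ell$ gives $(\kappa/2-1)\ell\le120\ell$, which proves Property 3. ◀

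**Proof of Theorem 11.** Fix a routing path $P$ and any terminal $i$. We claim that
$$p_i(\{e\in P:c(e)\le r_2\})=O(\varepsilon).\tag{3}$$

First apply Lemma 15 with $L=1$, obtaining a scale $\ell$ and a family $\mathcal Q$. Note that $mr_1\le\ell/J$. Let $E_1$ be the set of edges of length at most $r_1$ that lie in $\mathrm{in}(Q)$ for some $Q\in\mathcal Q$. Apply Lemma 14 to each guide with $A=W$, $\beta=1$ and $r=r_1$. On $E_1$ we have $g_j\ge\varepsilon p_j/2$, so summing over $\mathcal Q$ gives
$$\frac1k\sum_jp_j(E_1)=O\Big(\frac1{\varepsilon J}\Big).\tag{4}$$

Now apply Lemma 15 with $L=r_1/3$, obtaining $\ell'$ and $\mathcal Q'$. Note that $mr_2\le\ell'/J$. Let $Q'\in\mathcal Q'$. An edge of $\mathrm{out}(Q')$ has length at most $3\ell'\le r_1$. Both its ends are within $2\ell'\le\ell/m$ of the first node of $Q'$, which in turn is within $\ell/m$ of a guide in $\mathcal Q$. Hence $\mathrm{out}(Q')\subseteq E_1$.

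In particular, Lemma 14 applies to $Q'$ with $A=\{i\}$, $\beta=1+\varepsilon$ and $r=r_2$. Summing over $\mathcal Q'$, and using Property 3 and (4), we get
$$\sum_{Q'\in\mathcal Q'}g_i(\mathrm{in}(Q'))\le O(1/J)+O(d)\sum_jp_j(E_1)=O\Big(\frac1{\varepsilon J}\Big).$$
An edge of $P$ of length at most $r_2\le\ell'/m$ lies in some $\mathrm{in}(Q')$, by Property 2. On such an edge, again $g_i\ge\varepsilon p_i/2$. The left side of (3) is thus $O(1/(\varepsilon^2J))=O(\varepsilon)$, as claimed.

Now set every $y_i(e)$ to zero on the edges of length at most $r_2$. By (3), the rent of each pair rises by $O(\varepsilon)$, so $\hat\Phi$ rises by $O(\varepsilon k)$. Each remaining nonzero payment is at least $r_2/2$, and $p_i(E)\le4$. So we may take $K=\lceil 8/r_2\rceil$. Finally, $\Phi\le\hat\Phi$, while $\min\hat\Phi\le(1+2\varepsilon)\mathrm{OPT}$ and $\mathrm{OPT}\le M\le k$. ◀

### 4.4 From sparse solutions to an approximation scheme

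Choosing the vectors $y_i$ is now a dense constraint satisfaction problem over an alphabet of polynomial size. We solve it by the known method of correlation rounding [2, 18, 15], and include the argument for completeness.

▶ **Lemma 16.** *Suppose that $dk\le2$ and that all distances between terminals are at most $\delta$. For fixed $\varepsilon\in(0,\frac12]$, a vector $\boldsymbol y$ with $\Phi(\boldsymbol y)\le\mathrm{OPT}+O(\varepsilon k\delta)$ can be found within the time bound of Theorem 3.*

**Proof.** Scale so that $\delta=1$. Let $q=n^{O(K)}$ be the number of vectors that Theorem 11 allows for one terminal, and put $t=\lceil\varepsilon^{-2}\ln q\rceil$. If $k\le t+2$, enumerate all choices.

Otherwise, solve the following linear program. It has a distribution over the choices of each set of at most $t+2$ terminals, requires these distributions to have consistent marginals, and minimizes the sum of the expected terms of $\Phi$. Its size is $(kq)^{O(t)}$, and its value is at most $\mathrm{OPT}+O(\varepsilon k)$.

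Draw terminals $i,j,i_1,\dots,i_t$ independently and uniformly. By the chain rule for mutual information,
$$\sum_{s=0}^{t-1}\mathbb E\ \mathrm I(y_i;y_j\mid y_{i_1},\dots,y_{i_s})\le\ln q .$$
So some term, with index $s$, is at most $\varepsilon^2$. Sample $y_{i_1},\dots,y_{i_s}$, and then sample all the $y_i$ independently from their conditional marginals. By the inequalities of Pinsker and Jensen, the conditional law of $(y_i,y_j)$ is on average within total variation distance $\varepsilon$ of the product of its marginals.

Each $\mathrm{rent}_{ij}$ depends only on $(y_i,y_j)$ and lies in $[0,1]$. So the expected value of $\Phi$ exceeds that of the linear program by at most $\varepsilon dk^2\le2\varepsilon k$. To derandomize, try every conditioning and use conditional expectations. ◀

**Proof of Theorem 3.** We may assume that $d_0<d<d_1$, $M>0$ and $\varepsilon\le1/3$. Then $\mathrm{OPT}\ge S\ge M/2$. Let $h$ be a best hub, and let
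$$X=\{i\in W:c(i,h)>M/(\varepsilon k)\},\qquad T=\sum_{i\in X}c(i,h).$$
Then $|X|<\varepsilon k$. Let $\mathrm{OPT}'$ be the optimum for the terminal set $W\setminus X$ with the same cap $d$. This set has diameter at most $2M/(\varepsilon k)$. So Lemma 16, with accuracy $\varepsilon^2$, finds a solution for it of value at most $\mathrm{OPT}'+O(\varepsilon M)$.

Extend this solution by letting each $i\in X$ buy the edge $\{i,h\}$. Pairs inside $X$ then pay no rent, and a pair $ij$ with $i\in X$ and $j\notin X$ pays at most $c(h,j)$. As $d|X|\le2\varepsilon$, the total is at most $\mathrm{OPT}'+T+O(\varepsilon M)$.

For a lower bound, take any feasible demand matrix on $W\setminus X$, multiply it by $1-\varepsilon$, and add demand $1/k$ to every pair with exactly one member in $X$. The result lies in $\mathcal H_d$. Doing this separately for each edge of an optimal template gives
$$\mathrm{OPT}\ge(1-\varepsilon)\mathrm{OPT}'+\frac1k\sum_{i\in X}\sum_{j\in W\setminus X}c(i,j)\ge(1-\varepsilon)(\mathrm{OPT}'+T)-\varepsilon M,$$
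where we used $c(i,j)\ge c(i,h)-c(j,h)$. Our solution therefore costs at most $(1+O(\varepsilon))\mathrm{OPT}$. Rescaling $\varepsilon$ completes the proof. ◀

## 5 Shortest paths and tree embeddings

A *tree embedding*, or hierarchical hubbing [16, 8], consists of a tree with leaf set $W$ and a map from its nodes to $V$ that fixes $W$. A tree edge has capacity $u_d(F)$, where $F$ is the set of pairs it separates. As in [8], it costs this capacity times the distance between the images of its ends. Hub routing is the case of a star.

**Proof of Theorem 4.** Let $d=d_\theta$. Shortest-path routing costs at most $(d/d_0)S\le(1+\theta)S$, and hub routing at most $M$. Let $z$ be the smaller of these two bounds. Lemma 6 gives
$$\mathrm{OPT}\ge(1-\theta)S+\theta M\ge\Big(\frac{1-\theta}{1+\theta}+\theta\Big)z=\frac{1+\theta^2}{1+\theta}\,z .$$

For tightness, give each terminal $i$ a neighbour $a_i$, and a neighbour $a_{ij}$ for each $j\ne i$, all at cost $(1-\theta)/2$. For each pair, add an edge $\{a_{ij},a_{ji}\}$ of cost $\theta$ and an edge $\{a_i,a_j\}$ of cost $\theta+1/k$. Below, implied constants may depend on $\theta$.

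We have $d\binom k2=(1+\theta)k/2-\theta$. Routing every pair along $(i,a_i,a_j,j)$ therefore shows that
$$\mathrm{OPT}\le(1+\theta^2)k/2+O(1).$$
The unique shortest $i$-$j$-path is $(i,a_{ij},a_{ji},j)$, of length $1$. These paths are edge-disjoint, so shortest-path routing costs $(1+\theta)k/2-\theta$.

It remains to show that every tree embedding costs at least $(1+\theta)k/2-O(1)$. Take one of cost at most $k$, and root it so that every edge has $s\le k/2$ terminals below it. Spreading demand evenly over the pairs separated by such an edge shows that its capacity is $s\min\{1,d(k-s)\}\ge s/2$.

Call the edge *large* if $d(k-s)<1$. The large edges, together with the root, form a subtree. Since $dk\ge1+\theta$, each large edge has $s>\theta k/(1+\theta)$, and hence capacity $\Omega(k)$. The large edges thus have total length $O(1)$. Distinct nodes of $G$ are at distance $\Omega(1)$, so the subtree is mapped to only $O(1)$ nodes.

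Every other edge has capacity exactly $s$. These edges together cost at least the sum, over all terminals, of the distance to the image of the subtree. No node of $G$ is at distance less than $(1+\theta)/2$ from two terminals. The cost is therefore at least $(k-O(1))(1+\theta)/2$. ◀

## 6 Conclusion

With unit marginals and a uniform cap, exact tractability ends precisely where shortest paths and the single hub stop being optimal, unless P = NP. In particular, no polynomial-time embedding algorithm can then bridge the two regimes, whatever auxiliary graphs it uses.

Our hard networks are dense, and it would be interesting to know whether the range $1/(k-1)<d<2/k$ remains hard on planar networks. The bound $K(\varepsilon)$ in Theorem 11 is also very large. We do not know whether, in this range, there is always an optimal solution in which every terminal buys a single path.
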